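# AN ELEMENTARY APPROACH TO KERNEL RANDOM MATRICES FOR SPARSE PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\hat{\mathbf C}$ be the sample covariance matrix of $n$ Gaussian vectors in $\mathbb R^p$ with covariance $\Sigma$, and let a smooth function $f$ act on it entry-wise. Seddik, Tamaazousti and Couillet showed that $f(\hat{\mathbf C})$ is close in operator norm to its second-order expansion around $\Sigma$. They also showed that it is close to $f(\Sigma)$ when $\Sigma$ is sparse and $f'(0)=f''(0)=0$. We derive each result in a few lines from one elementary lemma, without concentration of measure theory. The shorter argument shows that, for spikes of bounded strength, the second result needs no sparsity assumption and always holds at rate $n^{-1/2+\epsilon}$.

## 1 INTRODUCTION

When the dimension $p$ is comparable to the sample size $n$, principal component analysis (PCA) no longer estimates the population eigenvectors consistently (Johnstone & Lu, 2009). If these eigenvectors are sparse, one remedy is to damp the small entries of $\hat{\mathbf C}$ before diagonalizing it. Seddik, Tamaazousti & Couillet (2019), hereafter STC, analyzed this procedure for a smooth damping function $f$. Their main theorem (Theorem 1) approximates $f(\hat{\mathbf C})$ by an entry-wise Taylor polynomial. Their Theorem 2 reduces the approximation to $f(\Sigma)$ in the sparse case.

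The original proof of Theorem 1 starts from Gaussian concentration for Lipschitz functions. It transfers concentration to squares, then to bilinear forms by polarization, and integrates the resulting tails to obtain moments. The proof of Theorem 2 builds on Theorem 1 and adds three lemmas, on sparse matrices, entry-wise domination and Hadamard products.

We replace all of these tools by three observations.

1. An entry of $\hat{\mathbf C}-\Sigma$ is an average of independent centered variables, so its moments can be bounded by counting.
2. Since $\hat{\mathbf C}$ is positive semi-definite, its entries are bounded as soon as its diagonal is.
3. When $f'(0)=f''(0)=0$, the first-order error in entry $(i,j)$ carries the weight $\Sigma_{ij}^2$. These weights have bounded row sums whenever $\|\Sigma\|_{op}$ is bounded, whatever the pattern of zeros.

Section 2 reviews earlier work and Section 3 proves the only lemma. Section 4 deduces the two theorems. STC leave the dependence of their constants implicit. We make it explicit, and Appendix A shows that the resulting range of validity cannot be enlarged. The proofs of the theorems do not use the appendix.

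*Notation:* We write $\|A\|_{op}$ and $\|A\|_F$ for the operator and Frobenius norms, and $|A|_q=(\sum_{i,j}|A_{ij}|^q)^{1/q}$. Functions act on matrices entry-wise, and $\odot$ is the entry-wise product. For a random variable $Z$, $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$. The letter $g$ denotes a standard Gaussian variable.

## 2 RELATED WORK

Three lines of work bear on our argument. The first concerns kernel random matrices, for which entry-wise Taylor expansion goes back to El Karoui (2010). The closest work is STC, whose proofs are the only ones of these two theorems that we know. For Theorem 1 we keep their reduction of the Taylor remainder to a sixth moment, through the Frobenius norm and Markov's inequality. We simplify the probabilistic argument behind it.

The second line concerns covariance estimation by thresholding. Bounding the moments of a sum by counting repeated indices is classical, and El Karoui (2008, proof of Theorem 1) applies it to the entries of $\hat{\mathbf C}$. That paper also introduced the closed-walk notion of sparsity used by STC. Bounding an operator norm by row sums and the largest entry-wise error is the method of Bickel & Levina (2008) and Rothman, Levina & Zhu (2009), who assume sparse or approximately sparse rows. We borrow both devices. To our knowledge, it has not been noticed before that observation 3 removes the sparsity hypothesis from the theorem of STC.

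The third line studies kernels acting at the scale $n^{-1/2}$ of the noise (Deshpande & Montanari, 2016; Fan & Montanari, 2019; Feldman, Misiakiewicz & Romanov, 2025). That problem requires much finer estimates, and we make no claim about it.

## 3 PRELIMINARIES

### 3.1 THE MODEL

Let $\Sigma=(\sigma_{ij})$ be any non-zero positive semi-definite $p\times p$ matrix. This includes the spiked model of STC, $\Sigma=I_p+\sum_{i=1}^k\omega_iu_iu_i^\intercal$ with orthonormal $u_i$ and $\omega_i>0$. Let $X\in\mathbb R^{p\times n}$ have independent $\mathcal N(0,1)$ entries, and set

$$Y=\Sigma^{1/2}X,\qquad \hat{\mathbf C}=\tfrac1nYY^\intercal,\qquad \Delta=\hat{\mathbf C}-\Sigma=\Sigma^{1/2}\left(\tfrac1nXX^\intercal-I_p\right)\Sigma^{1/2}.$$

Let $\beta$ be the largest Euclidean norm of a column of $\Sigma^{1/2}$, so that $\beta^2=\max_i\sigma_{ii}$. This is the quantity $\beta_p$ of STC. Given a failure probability $\eta\in(0,1)$, put

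$$T=\beta^2\left(2+\frac4n\log\frac{2p}{\eta}\right).$$

### 3.2 AN ENTRY-WISE ESTIMATE

**Lemma 1** (Size of the Entries). *Let $q\ge2$ be an even integer. With probability at least $1-\eta$, all entries of $\Sigma$ and $\hat{\mathbf C}$ lie in $[-T,T]$ and*

$$|\Delta|_q\le\frac{q^2\beta^2}{\sqrt n}\left(\frac{2p^2}{\eta}\right)^{1/q}.\tag{1}$$

*Proof.* The largest absolute entry of a positive semi-definite matrix is attained on its diagonal. We have $\sigma_{ii}\le\beta^2\le T$. Since $\mathbb Ee^{g^2/4}=\sqrt2$, Markov's inequality applied to $\exp(n\hat{\mathbf C}_{ii}/(4\beta^2))$ gives

$$\mathbb P\{\max_i\hat{\mathbf C}_{ii}>T\}\le p\,2^{n/2}e^{-nT/(4\beta^2)}=(2/e)^{n/2}\,\eta/2\le\eta/2 .$$

Next fix $i,j$ and write $n\Delta_{ij}=\sum_{t=1}^nW_t$, where the $W_t=Y_{it}Y_{jt}-\sigma_{ij}$ are independent and centered. By Cauchy–Schwarz and $\mathbb Eg^{2q}=1\cdot3\cdots(2q-1)\le q^q$,

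$$\|W_t\|_{L^q}\le2\|Y_{it}Y_{jt}\|_{L^q}\le2\beta^2\|g\|_{L^{2q}}^2\le2q\beta^2 .$$

Expand $\mathbb E(\sum_tW_t)^q$. A term $\mathbb E[W_{t_1}\cdots W_{t_q}]$ vanishes if some index occurs exactly once, so a non-zero term has at most $q/2$ distinct indices. There are at most $n^{q/2}(q/2)^q$ such terms: choose a list of $q/2$ indices, then a member of the list for each factor. Each term is at most $(2q\beta^2)^q$ by Hölder's inequality. Hence

$$\mathbb E\Delta_{ij}^q\le\left(q^2\beta^2/\sqrt n\right)^q .$$

Summing over $i,j$ and applying Markov's inequality shows that (1) fails with probability at most $\eta/2$. $\square$

## 4 MAIN RESULTS

From here on the arguments are deterministic. Throughout, $f:\mathbb R\to\mathbb R$ is three times continuously differentiable, and

$$F=f(\hat{\mathbf C}),\qquad M=\max_{|t|\le T}|f'''(t)| .$$

### 4.1 GENERAL SETTING

**Theorem 1** (Asymptotic Equivalent). *Let $\tilde F=f(\Sigma)+f'(\Sigma)\odot\Delta+\frac12f''(\Sigma)\odot\Delta\odot\Delta$. For all $n,p\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

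$$\|F-\tilde F\|_{op}\le6^5\sqrt2\,M\,\frac{\beta^6\,p}{n^{3/2}\sqrt\eta}.\tag{2}$$

*Proof.* On the event of Lemma 1 with $q=6$, Taylor's formula gives $|F_{ij}-\tilde F_{ij}|\le M|\Delta_{ij}|^3/6$. Therefore

$$\|F-\tilde F\|_{op}\le\|F-\tilde F\|_F\le\frac M6|\Delta|_6^3\le\frac M6\left(\frac{36\beta^2}{\sqrt n}\right)^3\left(\frac{2p^2}\eta\right)^{1/2}.\qquad\square$$

**Remark 1** (The Constant). STC assume $\max_{ij}|\sigma_{ij}|<B$ and state (2) with an unspecified constant $C$ in place of $6^5\sqrt2M$. They call it absolute, but it must scale with $f$, and in their proof it contains a local maximum of $|f'''|$. Our constant is bounded independently of $n,p,\eta$ as soon as

$$\log(2p/\eta)\le Kn\ \text{ for some fixed }K,\qquad\text{or}\qquad f'''\text{ is bounded}.\tag{3}$$

Indeed, in the first case $T\le(2+4K)B$. Already $K=1$ covers every $\eta\ge2pe^{-n}$. The second case covers all $n,p,\eta$, and includes the kernel $f(t)=t(1-e^{-at^2})$, $a>0$, proposed by STC.

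Condition (3) loses nothing. On any set of parameters with $\eta\le1/2$ where $n^{-1}\log(2p/\eta)$ is unbounded, the statement with a uniform constant is false for some smooth $f$ (Appendix A). The further growth assumption that STC place on $\beta$ is not needed.

### 4.2 SPECIAL CASE: SPARSE PCA

We now turn to the kernels used for sparse PCA. The next proof uses neither Theorem 1 nor the location of the zeros of $\Sigma$.

**Theorem 2** (Kernels Flat at the Origin). *Suppose $f'(0)=f''(0)=0$. For all $n,p\ge1$, $\eta\in(0,1)$ and even $q\ge2$, with probability at least $1-\eta$,*

$$\|F-f(\Sigma)\|_{op}\le Mq^6\left(\frac{2p^2}\eta\right)^{3/q}\left(\frac{\beta^4\|\Sigma\|_{op}}{\sqrt n}+\frac{\beta^6p}{n^{3/2}}\right).\tag{4}$$

*Proof.* Work on the event of Lemma 1 and let $\delta=\max_{ij}|\Delta_{ij}|$. On $[-T,T]$ we have $|f'(t)|\le Mt^2/2$, so the mean value theorem gives

$$|F_{ij}-f(\sigma_{ij})|\le\tfrac M2(|\sigma_{ij}|+\delta)^2\,\delta\le M(\sigma_{ij}^2\,\delta+\delta^3).\tag{5}$$

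The operator norm of a symmetric matrix is at most its largest absolute row sum, and $\sum_j\sigma_{ij}^2=[\Sigma^2]_{ii}\le\beta^2\|\Sigma\|_{op}$. Thus

$$\|F-f(\Sigma)\|_{op}\le M\left(\beta^2\|\Sigma\|_{op}\,\delta+p\,\delta^3\right).$$

By (1), $\delta\le|\Delta|_q\le\rho\beta^2/\sqrt n$ with $\rho=q^2(2p^2/\eta)^{1/q}$. Since $\rho\le\rho^3$, this gives (4). $\square$

Theorem 2 of STC follows by choosing $q$. To state it, recall that a sequence of matrices $\Sigma$ is *$\theta$-sparse* if, for each even $q$, the graph with adjacency matrix $(\mathbb 1_{\sigma_{ij}\ne0})$ has at most $C_q\,p^{\theta(q-1)+1}$ closed walks of length $q$, with $C_q$ independent of $p$ (El Karoui, 2008).

**Corollary 1.** *Suppose that $p/n\to c\in(0,\infty)$, $\max_{ij}|\sigma_{ij}|<B$ and $f'(0)=f''(0)=0$. Fix $\epsilon\in(0,1]$ and let $m=\lfloor1/\epsilon\rfloor$. Under (3), the following bounds hold with probability at least $1-\eta$, with $C$ independent of $n,p,\eta$.*

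*(i) If $\|\Sigma\|_{op}$ is bounded, then*

$$\|F-f(\Sigma)\|_{op}\le C\,n^{-\frac12+\epsilon}\,\eta^{-\frac1{2m}} .$$

*(ii) If $\Sigma$ is $\frac1{2+\mu}$-sparse for some $\mu>0$, then*

$$\|F-f(\Sigma)\|_{op}\le C\,n^{-\frac{\mu}{2(2+\mu)}+\epsilon\left(2-\frac1{2+\mu}\right)}\,\eta^{-\frac1{2m}} .$$

*Proof.* Take $q=12m$. Then $6/q=1/(2m)\le\epsilon$, so the right side of (4) is at most $C(1+\|\Sigma\|_{op})\,n^{-1/2+\epsilon}\eta^{-1/(2m)}$. This proves (i).

For (ii), put $\theta=\frac1{2+\mu}$. Expanding the trace over closed walks gives

$$\|\Sigma\|_{op}^q\le\operatorname{tr}\Sigma^q\le B^qC_q\,p^{\theta q+1},$$

so $\|\Sigma\|_{op}\le Cn^{\theta+\epsilon/6}$. It remains to note that $\theta-\frac12=-\frac{\mu}{2(2+\mu)}$ and $\frac76<2-\theta$. $\square$

**Remark 2** (The Role of Sparsity). Part (ii) is Theorem 2 of STC, with their exponents of $n$ and $\eta$ and a larger range of $\epsilon$. Their Assumption A2 bounds the spikes $\omega_i$, and hence $\|\Sigma\|_{op}$. In their spiked model, part (i) therefore already gives a better rate with no sparsity hypothesis. Part (ii) is needed only for general sparse matrices of unbounded norm.

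Sparsity still matters for PCA, because $f(\Sigma)$ must retain the signal. For example, let $\Sigma=I_p+uu^\intercal$ with all $|u_i|=p^{-1/2}$, and let $f(t)=t^3$. Then $f(\Sigma)$ is within $\mathcal O(p^{-2})$ of a multiple of the identity in operator norm.

## 5 CONCLUSION

Both approximation theorems follow from one entry-wise estimate, proved by counting and Markov's inequality. The asymptotic equivalent is its case $q=6$ combined with Taylor's formula. The result for sparse PCA comes from summing the scalar inequality (5) along a row. That inequality shows that, for bounded spikes, the conditions $f'(0)=f''(0)=0$ suppress the noise on their own.

## A THE RANGE OF VALIDITY IS OPTIMAL

This appendix justifies the claim in Remark 1 that, for arbitrary smooth $f$, the condition $\log(2p/\eta)=\mathcal O(n)$ is necessary for a uniform constant.

**Proposition 1.** *Let $\mathcal T$ be a set of triples $(n,p,\eta)$ with $0<\eta\le1/2$ on which $n^{-1}\log(2p/\eta)$ is unbounded. Let $\Sigma=\operatorname{diag}(2,1,\dots,1)$. There is a smooth $f$, vanishing on $(-\infty,3]$, such that for every $C>0$ some triple in $\mathcal T$ satisfies*

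$$\mathbb P\left\{\|F\|_{op}>Cp/\sqrt\eta\right\}>\eta .$$

*Proof.* For each integer $r\ge4$, let $\pi_r=\mathbb P\{g^2\ge r\}>0$ and choose $(n_r,p_r,\eta_r)\in\mathcal T$ with $2p_r/\eta_r\ge(4/\pi_r)^{n_r}$. Then $p_r\pi_r^{n_r}\ge2\eta_r$. For this triple the diagonal entries of $\hat{\mathbf C}$ are independent, and each is at least $r$ with probability at least $\pi_r^{n_r}$. Since $\eta_r\le1/2$,

$$\mathbb P\{\max_i\hat{\mathbf C}_{ii}\ge r\}\ge1-e^{-2\eta_r}>\eta_r .$$

Take a smooth $\varphi\ge0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and define the locally finite sum

$$f(t)=\sum_{r\ge4}\frac{r\,p_r}{\sqrt{\eta_r}}\,\varphi(t-r+1).$$

This function vanishes on $(-\infty,3]$. On the event above, $\|F\|_{op}\ge\max_if(\hat{\mathbf C}_{ii})\ge rp_r/\sqrt{\eta_r}$. Choose $r>C$. $\square$

In this example $\Sigma$ is a single-spike covariance with $\beta^2=2$, and it is $\theta$-sparse for every $\theta\ge0$. Moreover $f'(0)=f''(0)=0$ and $\tilde F=f(\Sigma)=0$. Hence no constant independent of $n,p,\eta$ can replace $6^5\sqrt2M$ in (2) on $\mathcal T$. Taking $p=n$ and $\eta=e^{-n^2}$ shows likewise that (3) cannot be dropped from Corollary 1.
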